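# Geodesic Convexity and Posterior Sampling in Robust and Kronecker Covariance Models

Claude

*Autonomous unpublished manuscript*

Abstract—**The negative-log-likelihoods of the robust, Kronecker and hybrid covariance models are geodesically convex (g-convex), and so have no spurious local minima. We ask whether these models are equally benign when the unknowns are integrated, as Bayesian inference requires. The answer depends on the field. For complex data and conjugate priors, integrating out any of the factors and scalings preserves g-convexity. For a fixed number of factors and every complex data set, the Gibbs sampler mixes in a number of sweeps polynomial in the dimension, the sample size, the prior degrees of freedom and the norm of the data. For real data we prove a polynomial relaxation time in the robust model, but show that sampling the posterior of three Kronecker factors in polynomial time is impossible unless NP = RP.**

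Index Terms—**Bayesian covariance estimation, geodesic convexity, Gibbs sampling, Kronecker models, NP-hardness, plurisubharmonic functions.**

## I. INTRODUCTION

Geodesic convexity explains the success of two classical iterations, Tyler's fixed point method [2] and the Flip-Flop method for Kronecker structures [3]. Wiesel [1] proved that the corresponding negative-log-likelihoods, and that of a hybrid model, are jointly g-convex in all of their unknowns. The same property underlies later results on sample complexity [4] and regularization [5].

These works concern minimization. A Bayesian analysis of the same models needs integration, and usually relies on the Gibbs sampler, which replaces each update of the above iterations by a random draw [6]–[8]. In Euclidean space, convexity serves both purposes: log-concave densities have log-concave marginals and no bottlenecks [10], [20]. In this paper, we ask whether the g-convex models of [1] behave in the same way.

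Existing theory does not decide this question. The Riemannian versions of these Euclidean facts carry a Ricci curvature term [11], [12], which has the wrong sign on positive definite matrices. General Gibbs bounds such as [9] assume joint log-concavity in the classical sense. For heavy tailed regression models, geometric ergodicity is known under conditions on the mixing law [7], [8]. We are not aware of a polynomial bound, valid for all data, for any of the samplers considered here.

Our first results concern complex data, which is the usual case in radar and wireless communication. Here the likelihoods have a stronger property than g-convexity: they are plurisubharmonic in the square roots of the precision matrices. This gives access to a variance inequality without a curvature term. The inequality is not ours. It follows from Hörmander's estimate [13] along the lines of Berndtsson [15] and Cordero-Erausquin [16]. With conjugate priors, we deduce that all integrated likelihoods remain g-convex, and that the Gibbs sampler mixes in polynomially many sweeps for any fixed number of factors. The bound is polynomial in the norm of the data, which need not come from the model.

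Our second result shows that the use of complex numbers is essential. For real data and three Kronecker factors, posterior sampling is NP-hard, although the negative-log-posterior is strictly g-convex and the data are bounded. The real case with two factors remains open.

The analysis also separates the robust and the Kronecker models, whose similarity was noted in [1]. Let the data have magnitude $T$. With scalar gamma scalings, the relaxation time is $O(\log^2T)$, even for real data. With two complex matrix factors it is $O(T^2)$, and this is attained up to logarithms.

Section II develops the tools. Sections III, IV and V treat the robust, Kronecker and hybrid models. Section VI proves the hardness result, and Section VII concludes.

We write $A^*$, $\bar A$, $|A|$, $\|A\|$ and $\|A\|_F$ for the conjugate transpose, conjugate, determinant, spectral norm and Frobenius norm. The set of Hermitian positive definite matrices is $\mathbb H^p_{++}$, with Lebesgue measure $dK$ and invariant measure $d\mu=|K|^{-p}dK$. For $N>p-1$, the real and complex Wishart laws have densities

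$$\mathcal W(N,S^{-1})\propto|S|^{\frac N2}|K|^{\frac{N-p-1}{2}}e^{-\frac12\mathrm{Tr}\,SK},\qquad \mathcal{CW}(N,S^{-1})\propto|S|^{N}|K|^{N-p}e^{-\mathrm{Tr}\,SK}.$$

The law $\Gamma(a)$ is gamma with shape $a$ and unit rate. Our conjugate priors have unit scale, since other scales can be absorbed into the data. The letters $c$ and $C$ denote positive constants which may change from line to line.

## II. INTEGRATION OF G-CONVEX FUNCTIONS

### A. G-Convexity Is Not Enough

The geodesics of $\mathbb H^p_{++}$ are the curves $A^*e^{tD}A$, with $A$ invertible and $D$ real diagonal. A function on a product of such sets is g-convex if it is convex along all joint geodesics. This property can be lost by integration. Let

$$G=\begin{pmatrix}0&2\\ 1/2&0\end{pmatrix},$$

and for $w>0$ and $H\in\mathbb H^2_{++}$ define

$$\varphi(w,H)=\eta w\,\mathrm{Tr}(H^{-1}G\bar HG^T)+\eta\,\mathrm{Tr}(H^{-1}G^T\bar HG)+\theta\,\mathrm{Tr}(H+H^{-1}),\tag{1}$$

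$$\zeta(s)=\int e^{-\varphi(e^s,H)}d\mu(H).\tag{2}$$

*Lemma 1:* The function $\varphi$ is jointly g-convex for all $\eta,\theta>0$, and $\zeta(s)\le Ce^{-2\eta e^s}$. There are rational $\eta,\theta>0$ for which $\zeta(1)\zeta(-1)>\zeta(0)^2$.

*Proof:* Along a geodesic, each term of (1) is a nonnegative combination of exponentials in $t$, and so is convex. Write

$$H=e^\sigma\begin{pmatrix}h_1&z\\ \bar z&h_2\end{pmatrix},\qquad h_1h_2-|z|^2=1.$$

Then $d\mu\propto d\sigma\,dh_1dh_2\,d\arg z$ on the region $h_1,h_2>0$, $h_1h_2\ge1$. The three traces in (1) equal

$$2+l_1^2,\qquad 2+l_2^2,\qquad 2(h_1+h_2)\cosh\sigma,$$

where $l_1=2h_2-h_1/2$ and $l_2=h_2/2-2h_1$. This gives the bound on $\zeta$.

As $\theta\to0$, the integral over $\sigma$ divided by $2\log(1/\theta)$ tends to one. It stays bounded uniformly, since $h_1+h_2\ge2$. Next, rescale $h$ by $\sqrt\eta$ and let $\eta\to0$. Up to factors independent of $s$, the iterated limit of $\zeta(s)$ is

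$$\int_{h_1,h_2>0}e^{-e^sl_1^2-l_2^2}\,dh\;\propto\;e^{-s/2}\left[\pi-\arctan\frac{15}{8\cosh(s/2)}\right].\tag{3}$$

The bracket is the angle of the positive quadrant in the coordinates $(e^{s/2}l_1,l_2)$. It is even and has a strict minimum at $s=0$. Thus the required inequality holds in the limit. It therefore holds if we choose $\eta$, and then $\theta$, small enough. ∎

### B. Plurisubharmonic Functions

Consider tuples $K=(K_j)$ of Hermitian positive definite matrices, some of which may be scalars. We regard a function of $K$ as a function of invertible complex matrices $A=(A_j)$ through $K_j=A_j^*A_j$. This map sends Lebesgue measure in $A$ to a constant multiple of $dK$. For a direction $V=(V_j)$, let $\partial_Vf$, $\bar\partial_Vf$ and $\mathcal Lf(V)$ be the derivatives $\partial_t$, $\partial_{\bar t}$ and $\partial_t\partial_{\bar t}$ of $f(A+tV)$ at $t=0$, where $t\in\mathbb C$.

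*Definition 1:* A smooth real function $\phi$ of $K$ is plurisubharmonic (psh) if $\mathcal L\phi(V)\ge0$ for all $A$ and $V$. It is strictly psh if the inequality is strict for $V\ne0$.

The squared norm of a holomorphic vector function of $A$ is psh. In particular, $\mathrm{Tr}\,K_j=\|A_j\|_F^2$ has $\mathcal L=\|V_j\|_F^2$. The function $\log|K_j|$ has $\mathcal L=0$.

*Lemma 2 ([18]):* A psh function is g-convex.

*Proof:* Along the holomorphic curve $(e^{tD_j/2}A_j)$ the function is subharmonic in $t$ and depends only on $\mathrm{Re}\,t$. Hence it is convex in $\mathrm{Re}\,t$. ∎

For a strictly psh $\phi$, put

$$|\bar\partial f|^2_\phi=\sup_{V\ne0}\frac{|\bar\partial_Vf|^2}{\mathcal L\phi(V)}.$$

*Proposition 1 ([13], [14]):* Let $\phi$ be smooth and strictly psh on a pseudoconvex domain in $\mathbb C^d$. Let $f$ be smooth with $\int|\bar\partial f|_\phi^2e^{-\phi}<\infty$. Then there is a function $u$ such that $f-u$ is holomorphic and $\int|u|^2e^{-\phi}\le\int|\bar\partial f|_\phi^2e^{-\phi}$.

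The following consequence belongs to the circle of ideas in [15]–[17].

*Lemma 3:* Let $\phi$ be strictly psh, and let $e^{-\phi}dK$ be a probability measure. Every smooth complex valued function $f$ of $K$ satisfies

$$\mathrm{Var}\,f\le\mathbb E\,|\bar\partial f|^2_\phi.\tag{4}$$

*Proof:* We may assume that the right side is finite. The invertible tuples form the complement of a complex hypersurface, which is pseudoconvex. Take $u$ from Proposition 1, and let $\tilde u$ be its average over $A_j\mapsto U_jA_j$ with unitary $U_j$. Both $f$ and the measure are invariant under this action. Therefore $f-\tilde u$ is holomorphic and invariant, and $\mathbb E|\tilde u|^2\le\mathbb E|u|^2$.

For Hermitian $H_j$, the restriction of $f-\tilde u$ to the curve $(e^{tH_j})$ is entire and constant for imaginary $t$, hence constant. By the polar decomposition, $f-\tilde u$ is constant everywhere. Thus $\mathrm{Var}\,f\le\mathbb E|\tilde u|^2$. ∎

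### C. Gibbs Samplers

*Definition 2:* The relaxation time of the Gibbs sampler with two blocks $Y$ and $Y'$ is

$$\tau=\sup_f\frac{\mathrm{Var}\,f(Y)}{\mathbb E\,\mathrm{Var}(f(Y)\mid Y')},\tag{5}$$

where $f$ is real, bounded and has positive variance.

This quantity is symmetric in the two blocks, and is the inverse spectral gap of the chain of either block [19]. By the law of total variance, $\tau\le1+\Lambda$ whenever, for all such $f$,

$$\mathrm{Var}\,\mathbb E[f\mid Y']\le\Lambda\,\mathbb E\,\mathrm{Var}(f\mid Y').\tag{6}$$

We will obtain (6) by combining a variance inequality with the Cramér–Rao inequality. For a smooth family of densities $\rho$ and a first order derivative $\partial$ in the parameter, the latter reads

$$|\partial\,\mathbb E_\rho f|^2\le\mathrm{Var}_\rho f\cdot\mathbb E_\rho|\partial\log\rho|^2.\tag{7}$$

In all of our uses, derivatives of the integrands are locally dominated by a polynomial times a product of Wishart densities. This justifies differentiation under the integral.

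*Lemma 4:* Let $\rho$ be the density of $\mathcal{CW}(N,S^{-1})$, where $S=I+MM^*$ and $M$ is holomorphic in $A$. Then $\mathbb E_\rho|\bar\partial_V\log\rho|^2\le N\|\partial_VM\|_F^2$.

*Proof:* The score is the centered version of $-\mathrm{Tr}(BK)$, where $B=M(\partial_VM)^*$. Its variance is $N\|S^{-1/2}BS^{-1/2}\|_F^2$. Both $\|S^{-1/2}M\|$ and $\|S^{-1/2}\|$ are at most one. ∎

## III. ROBUST MODEL

We begin with scalar scalings and real data, for which classical convexity suffices. The independent observations are

$$x_i\sim\mathcal N(0,q_iQ),\qquad i=1,\dots,n.\tag{8}$$

Put $K=Q^{-1}$ and $w_i=1/q_i=e^{z_i}$. The priors are independent. We take $K\sim\mathcal W(m,I)$, and let $z$ have a density proportional to $e^{-h}$ with $h$ smooth and convex. Let $N=n+m$. The Gibbs sampler alternates exact draws of $K$ and $z$.

*Theorem 1:* For every data set, the posterior of $z$ is log-concave whenever it is proper. If $\nabla^2h\succeq\alpha I$ with $\alpha>0$, then $\tau\le1+N/(2\alpha)$. If the $w_i$ are a priori independent $\Gamma(m_0)$ variables, as in the Student model, then

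$$\tau\le CN\sum_{i=1}^n\log^2\!\left(e+N\|x_i\|^2\right)\tag{9}$$

with a universal constant $C$.

*Proof:* Given $z$, we have $K\sim\mathcal W(N,S^{-1})$ with $S=I+\sum_iw_ix_ix_i^T$. Up to a constant, the negative-log-posterior of $z$ is therefore

$$h(z)-\frac p2\sum_iz_i+\frac N2\log\Big|I+\sum_ie^{z_i}x_ix_i^T\Big|.\tag{10}$$

This has the form of the concentrated likelihood in [1, (28)], and is convex by [1, Lemma 4].

The Fisher information of the law of $K$ given $z$ is $\frac N2P\circ P$, where $P_{ij}=\sqrt{w_iw_j}\,x_i^TS^{-1}x_j$ and $\circ$ is the Hadamard product. Since $0\preceq P\preceq I$, it is at most $\frac N2I$. Suppose that the posterior of $z$ satisfies $\mathrm{Var}\,g\le C_P\mathbb E\|\nabla g\|^2$. Applying this and (7) to $g=\mathbb E[f(K)\mid z]$ gives (6) with $\Lambda=NC_P/2$.

In the strongly convex case we may take $C_P=1/\alpha$ [10]. For every log-concave law we may take $C_P=C\sum_i\mathrm{Var}\,z_i$ [20], [21]. In the Student model, let $t_i=x_i^TKx_i$. The variable $w_i(1+t_i/2)$ is $\Gamma(m_0+p/2)$ and is independent of $K$. Its logarithm has variance at most $\pi^2/2$. Also $\mathbb E\,t_i\le N\|x_i\|^2$, and $\log^2(e+t)$ is concave. Hence

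$$\mathrm{Var}\,z_i\le\frac{\pi^2}{2}+\log^2(e+N\|x_i\|^2),$$

which proves (9). ∎

## IV. KRONECKER MODEL

When the scalings are matrices, integrating out one factor leaves a density on a curved space, and the above argument no longer applies. We therefore turn to independent circular complex observations

$$x_i\sim\mathcal{CN}(0,Q_1\otimes\cdots\otimes Q_J),\qquad i=1,\dots,n,\tag{11}$$

where $Q_j$ has size $p_j$ and $p=\prod_jp_j$. The matrices $K_j=Q_j^{-1}$ have independent priors $\mathcal{CW}(m_j,I)$. With $N_j=m_j+np/p_j$, the posterior is

$$\pi\propto e^{-F(K)}\prod_j\mathcal{CW}(N_j,I),\qquad F(K)=\sum_i\|(A_1\otimes\cdots\otimes A_J)x_i\|^2.\tag{12}$$

*Theorem 2:* For every complex data set, the following hold.

1) If any subset of the factors is integrated against its prior, then the negative logarithm of the integrated likelihood is jointly g-convex in the remaining factors.

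2) Every smooth real function $f$, with Hermitian gradients $\nabla_jf$ in $K_j$, satisfies

$$\mathrm{Var}_\pi f\le\mathbb E_\pi\sup_{\|V\|_F=1}|\bar\partial_Vf|^2=\mathbb E_\pi\sum_j\mathrm{Tr}\big(K_j(\nabla_jf)^2\big).\tag{13}$$

*Proof:* The function $F$ is the squared norm of a holomorphic polynomial in $A$. Hence the negative-log-posterior

$$F+\sum_j\mathrm{Tr}\,K_j-\sum_j(N_j-p_j)\log|K_j|$$

has $\mathcal L\ge\|V\|_F^2$. Lemma 3 gives the inequality in (13). The equality follows from $\bar\partial_Vf=\sum_j\mathrm{Tr}(V_j^*A_j\nabla_jf)$.

For the first part, write the integrated likelihood as $e^{-\psi}=\int e^{-\phi}$. Here $\phi$ is psh in all the factors and strictly psh in the integrated ones. Restrict the remaining $A_j$ to a complex line with parameter $t$. Differentiating twice gives

$$\psi_{t\bar t}=\mathbb E\,\phi_{t\bar t}-\mathrm{Var}\,\phi_t,\tag{14}$$

with moments taken under the conditional law of the integrated factors. For a direction $V$ in those factors, the Cauchy–Schwarz inequality for the semidefinite form $\mathcal L\phi$ gives

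$$|\bar\partial_V\phi_t|^2\le\phi_{t\bar t}\,\mathcal L\phi(V).$$

Lemma 3 applied to $f=\phi_t$ now shows that (14) is nonnegative, as in [16]. Thus $\psi$ is psh, and Lemma 2 completes the proof. ∎

The trace terms of the prior are strictly g-convex, so every marginal posterior of a set of factors has at most one mode. The constant in (13) does not depend on the data, and equality holds for zero data and $f=\mathrm{Tr}\,K_1$.

For $J=2$, the Gibbs sampler is the stochastic version of Flip-Flop. Reshape $x_i$ into a $p_1\times p_2$ matrix $X_i$, so that $F=\sum_i\|A_1X_iA_2^T\|_F^2$.

*Theorem 3:* For $J=2$ and every complex data set,

$$\tau\le1+N_2\Big\|\sum_iX_iX_i^*\Big\|.\tag{15}$$

For $n=1$, $X_1=TI_2$ and fixed $m_1=m_2$, we also have $\tau\ge cT^2/\log^2T$ for all large $T$.

*Proof:* Given $K_1$, the law of $K_2$ is that of Lemma 4 with $N=N_2$ and $M=[X_1^TA_1^T,\dots,X_n^TA_1^T]$. Moreover,

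$$\|\partial_VM\|_F^2=\sum_i\|V_1X_i\|_F^2\le\|V\|_F^2\,\Big\|\sum_iX_iX_i^*\Big\|.$$

Applying (13) and (7) to $\mathbb E[f(K_2)\mid K_1]$ gives (6), and hence (15). The lower bound is proved in the Appendix. ∎

To interpret (15), suppose that $m_j\ge p_j$ and $p_2\le p_1$, and rescale the priors so that $\mathbb EK_j=I$. The bound then gives

$$\tau\le1+n(n+1)\|\hat Q_1\|,\qquad\hat Q_1=\frac1{np_2}\sum_iX_iX_i^*,\tag{16}$$

in which the dimensions do not appear explicitly.

## V. HYBRID ROBUST KRONECKER MODEL

The complex hybrid model is

$$x_i\sim\mathcal{CN}(0,q_i\,Q_1\otimes\cdots\otimes Q_J),\tag{17}$$

with the priors of Section IV and independent $w_i=1/q_i\sim\Gamma(m_0)$. We treat $K_0=\mathrm{diag}(w)$ as one more factor, acting on the sample index, with $p_0=n$ and $N_0=m_0+p$. If $x$ denotes the stacked data, then

$$F=\|(A_0\otimes A_1\otimes\cdots\otimes A_J)x\|^2$$

with $A_0$ diagonal. The posterior is (12), with $n$ independent $\Gamma(N_0)$ laws in the role of the zeroth Wishart law.

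*Theorem 4:* Theorem 2 holds in (17), with each $w_i$ counted as a $1\times1$ factor. In particular, the marginal posterior of $\log q$ is log-concave in the classical sense.

*Proof:* The only property of $F$ used in Theorem 2 is that it is the squared norm of a holomorphic polynomial. On positive scalars, g-convexity is convexity in the logarithms. ∎

A sweep of the Gibbs sampler redraws the blocks $K_j$ in increasing order of $j$. Let $b$ be the number of blocks, so that $b=J$ in (11) and $b=J+1$ in (17). Let $D=\sum_jN_jp_j$, summed over the blocks.

*Theorem 5:* Consider (11) or (17) with $b\ge2$ and arbitrary complex data. Let $0<\epsilon<1$ and $\ell=\log(2+(D+\|x\|^2)/\epsilon)$. Started at identity matrices, the Gibbs sampler is within total variation distance $\epsilon$ of the posterior after

$$C_b\,(1+\|x\|^2)\,(D\ell)^b\tag{18}$$

sweeps, where $C_b$ depends only on $b$.

*Proof:* Let $M_j$ be the mode-$j$ unfolding of the tensor obtained by applying to $x$ all the $A_l$ with $l\ne j$. Given the other blocks, $K_j\sim\mathcal{CW}(N_j,S_j^{-1})$ with $S_j=I+M_jM_j^*$. For $j=0$ we keep only the diagonal of $S_0$, and apply Lemma 4 row by row. Conditionally on the other blocks,

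$$\mathrm{Tr}\,K_j\le\mathrm{Tr}\,S_jK_j\sim\Gamma(N_jp_j).\tag{19}$$

Let $P$ be the kernel of a sweep, and put $R(K)=\max(D,\max_j\mathrm{Tr}\,K_j)$. The score of $P$ with respect to its starting point is the sum of the $b$ conditional scores. These are martingale differences, so their variances add.

Each $\partial_VM_j$ is a sum of fewer than $b$ terms. Each term contains one $V_l$ and $b-2$ other blocks, old or redrawn. Using $\|A_l\|^2\le\mathrm{Tr}\,K_l$, and (19) for the redrawn blocks, we get

$$\mathbb E\|\partial_VM_j\|_F^2\le b\|x\|^2R^{b-2}\|V\|_F^2.$$

Lemma 4 and (7) therefore give, for bounded real $g$ and $\|V\|_F=1$,

$$|\bar\partial_VPg|^2\le bD\|x\|^2R^{b-2}\,\big[P(g^2)-(Pg)^2\big].\tag{20}$$

Since $R$ is unbounded, we truncate it, as is done for weak Poincaré inequalities [22]. Fix $r\ge\max(D,2b)$ and put $L=bD\|x\|^2r^{b-2}$. By (19), $\mathbb E_\pi e^{\mathrm{Tr}K_j/2}\le2^D$. The function $y^{b-2}e^{-y/2}$ decreases for $y\ge r$, so

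$$\mathbb E_\pi[R^{b-2};R>r]\le b\,r^{b-2}2^De^{-r/2}.$$

Take $0\le f\le1$ and let $v_t=\mathrm{Var}_\pi P^tf$. For $g=P^tf$, the bracket in (20) lies in $[0,1]$ and has mean $v_t-v_{t+1}$. Thus (13) yields

$$v_{t+1}\le L(v_t-v_{t+1})+bL2^De^{-r/2},$$

and by iteration

$$v_t\le e^{-t/(1+L)}+bL2^De^{-r/2}.\tag{21}$$

It remains to handle the first sweep. Let $K'$ be its output and let $\pi_0$ be the product law in (12). The density of the $j$th draw relative to its factor of $\pi_0$ is $|S_j|^{N_j}e^{-F}$, with $F$ evaluated just after that draw. The density of $K'$ relative to $\pi_0$ is thus at most $e^{-F(K')}\prod_j|S_j|^{N_j}$. On the other hand, $d\pi/d\pi_0\ge e^{-F}$.

The event $R(K')>r$ has probability at most $b2^De^{-r/2}$. Outside it, the density of $K'$ relative to $\pi$ is at most $B=(1+\|x\|^2r^{b-1})^D$. By the Cauchy–Schwarz inequality,

$$|P^{t+1}f(I)-\mathbb E_\pi f|\le b2^De^{-r/2}+\sqrt{Bv_t}.\tag{22}$$

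Choose $r=C_b'D\ell$, with $C_b'$ so large that $B$, $b(1+L)2^D$ and $3/\epsilon$ are all at most $e^{r/8}$. For $t\ge(1+L)r$, (21) bounds the right side of (22) by $3e^{-r/8}\le\epsilon$. This number of sweeps is of the order (18). ∎

## VI. REAL KRONECKER MODEL

The g-convexity results of [1] hold equally for real and complex data. We now show that Theorem 5 does not. Consider

$$x_i\sim\mathcal N(0,Q_1\otimes Q_2\otimes Q_3),\qquad K_j=Q_j^{-1}\sim\mathcal W(d,I),\tag{23}$$

with independent factors of size $d$. To avoid questions of numerical precision, we ask the sampler only for one bit of each diagonal entry.

*Theorem 6:* There are constants $C_0$ and $\theta>0$ with the following property. Consider rational data in (23) whose entries are at most $C_0$ in absolute value. Unless NP = RP, no randomized polynomial time algorithm outputs, for all such data, the bits $1\{[K_j]_{aa}>2\theta\}$ with a joint law within total variation distance $1/4$ of their posterior law.

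*Proof:* Max-Cut is APX-hard on graphs of maximum degree three [23]. Let $(\mathcal V,\mathcal E)$ be such a graph, with $k=|\mathcal V|$ large. After discarding isolated vertices and complete components on four vertices, we can compute a proper coloring $\chi:\mathcal V\to\mathbb Z_3$ [24]. We index the three factors by $\mathbb Z_3$.

Take $\eta,\theta$ from Lemma 1, and positive integer constants $\kappa,\lambda$ to be chosen last. Constants in Steps 1–4 may depend on these four numbers. The posterior is the product of three $\mathcal W(N,I)$ laws, with $N=d+nd^2$, reweighted by $e^{-F}$, where

$$F=\frac12\sum_ix_i^T(K_1\otimes K_2\otimes K_3)x_i.$$

*Step 1: Available terms.* From disjoint sets of coordinates of $K_j/2$ we extract three kinds of variables.

- A scalar variable is a diagonal entry.
- The reference variable $y_j$ is a sum of $L_j$ diagonal entries.
- A matrix variable is $H=\Xi^*(K_j/2)\Xi$, where $\Xi$ has two columns of the form $e_a+\mathrm i e_{a'}$ on four distinct coordinates.

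Under the Wishart laws these variables are independent, with laws $\Gamma(N/2)$, $\Gamma(L_jN/2)$ and $\mathcal{CW}(N,I_2)$ respectively.

For any complex vector $\xi$, the samples $\mathrm{Re}\,\xi$ and $\mathrm{Im}\,\xi$ contribute $\frac12\xi^*(K_1\otimes K_2\otimes K_3)\xi$ to $F$. Since $K_j$ is real, $\bar H=\bar\Xi^*(K_j/2)\bar\Xi$ is available as well as $H$. This is the step which fails for complex data.

Consequently, $F$ may contain any product of three scalar or reference variables from different factors. It may also contain such a variable times $\mathrm{Tr}(H'H)$, $\mathrm{Tr}(H'G\bar HG^T)$ or $\mathrm{Tr}(H'G^T\bar HG)$, with $H$ and $H'$ from the other two factors. A positive rational coefficient is realized with rational samples by writing it as a sum of four squares.

*Step 2: The data.* Each vertex $v$ receives a pair of scalars, $w_v$ in factor $\chi(v)$ and $w_v'$ in factor $\chi(v)+1$. Each of these $2k$ scalars receives $\kappa\lambda$ pairs $(H,H')$ of matrix variables, one member in each of the other two factors.

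A hat denotes division by $\theta$, except that $\hat y=2y/N$. In each term below, $y$ is the reference variable of the one factor not otherwise used. We let $F$ be the sum of the ties

$$y\,\hat w_v\hat w_v',\qquad 2y\,\mathrm{Tr}(\hat H'\hat H)\tag{24}$$

over all pairs, the terms

$$\eta\,\hat\omega\,\mathrm{Tr}(\hat H'G\bar{\hat H}G^T)+\eta\,\hat y\,\mathrm{Tr}(\hat H'G^T\bar{\hat H}G)\tag{25}$$

over all matrix pairs, where $\omega$ is the scalar which owns the pair, and the terms

$$\lambda\,\hat y\,\hat w_u\hat w_v+\lambda\,\hat y\,\hat w_u'\hat w_v'\tag{26}$$

over all edges $uv$. The coloring guarantees that (26) is available.

Let $L_j$ be one, plus the number of scalar ties using $y_j$, plus four times the number of matrix ties using $y_j$. We pad the factors with unused coordinates to a common size $d=O(k)$. The construction uses $O(k^2)$ bounded samples, and we add zero samples until $n=k^3$. All coefficients have polynomially bounded numerators and denominators, so the data can be computed in polynomial time.

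*Step 3: A change of variables.* Replace each primed variable by

$$W=y\,\hat w\hat w'\qquad\text{or}\qquad W=2y\,\hat H^{1/2}\hat H'\hat H^{1/2}.$$

For a matrix pair, the invariance of $\mu$ gives

$$|H|^N|H'|^Ne^{-2y\mathrm{Tr}\hat H'\hat H}d\mu(H)\,d\mu(H')\propto y^{-2N}|W|^Ne^{-\mathrm{Tr}W}d\mu(W)\,d\mu(\hat H).$$

A scalar pair behaves in the same way and produces the factor $y^{-N/2}$. By the choice of $L_j$, the posterior of our variables is exactly proportional to

$$e^{-U}\,\prod d\mu(\hat w)\prod d\mu(\hat H)\;d\mathbb P(W,y).\tag{27}$$

Under $\mathbb P$ all variables are independent. The $y_j$ and the scalar $W$ are $\Gamma(N/2)$, and the matrix $W$ are $\mathcal{CW}(N,I_2)$. The function $U$ is the sum of (25), (26) and the remaining Wishart terms $\theta(\hat w+\hat w')$ and $\theta\,\mathrm{Tr}(\hat H+\hat H')$.

*Step 4: Removing the fluctuations.* Let $U_0$ be $U$ evaluated at $\hat y=1$, $\hat w'=\hat w^{-1}$ and $\hat H'=\hat H^{-1}$. Normalize each $W$ and $y_j$ by its mean under $\mathbb P$, and let $\Delta$ be the largest absolute logarithm of their eigenvalues. Each primed variable is within a factor $e^{\pm2\Delta}$ of its value in $U_0$, in the semidefinite order. Hence

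$$e^{-5\Delta}U_0\le U\le e^{5\Delta}U_0.$$

Let $Z(\beta)=\int e^{-\beta U_0}\prod d\mu$. Keeping only the terms with coefficient $\theta$ gives $Z(\beta)\le(C/\beta)^{Ck}$ for $\beta\le1$. Integrating near the identity gives $Z(1)\ge e^{-Ck}$. Since $\log Z$ is convex and decreasing, it is therefore $Ck$-Lipschitz on $[1/2,\infty)$. These facts imply

$$\frac{1}{Z(1)}\int|e^{-U}-e^{-U_0}|\le\frac{Z(e^{-5\Delta})-Z(e^{5\Delta})}{Z(1)}\le2(e^{Ck\Delta}-1).\tag{28}$$

The standard gamma and Wishart tail bounds give $\mathbb P(\Delta>t)\le Cke^{-cN\min(t,t^2)}$. As $N\ge k^3$, the expectation of (28) tends to zero as $k\to\infty$.

We may thus replace $U$ by $U_0$ at a cost of $o(1)$ in total variation. The matrix variables then integrate out as in (2). Put $s_v=\log\hat w_v$ and $g(s)=\zeta(s)\zeta(-s)$. The resulting law of $s$ is proportional to $e^{-\lambda\mathcal H}d\nu$, where $\nu$ is the product probability measure with factors proportional to $e^{-2\theta\cosh s_v}ds_v$, and

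$$\mathcal H(s)=\kappa\sum_v\log\frac{\max g}{g(s_v)}+2\sum_{uv\in\mathcal E}\cosh(s_u+s_v).\tag{29}$$

*Step 5: Reading a cut.* By Lemma 1, $g$ is even, positive and continuous, vanishes at infinity, and is not maximal at zero. Let $a>0$ be its smallest positive maximizer. Let $e(s)$ count the edges left uncut by the signs of $s$, and let $e^*$ be the minimum of this count.

Fix a small $\delta\in(0,a/2)$. Choose $\kappa$ so that a vertex with $|s_v|\le a-\delta$ contributes at least $6\cosh2a$ to the first sum in (29). Every uncut edge either touches such a vertex or has $|s_u+s_v|\ge2a-2\delta$. Since the degrees are at most three,

$$\mathcal H(s)\ge2|\mathcal E|+2\big(\cosh(2a-2\delta)-1\big)e(s).\tag{30}$$

Now consider an optimal cut with values $\pm a$. By continuity and $k\le2|\mathcal E|$, on a box of small constant radius around it we have

$$\mathcal H(s)\le2|\mathcal E|+2(\cosh2a-1)e^*+\delta|\mathcal E|.\tag{31}$$

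This box has $\nu$-measure at least $e^{-C'k}$, where $C'$ does not depend on $\lambda$. The probability that $\mathcal H$ exceeds the right side of (31) by $\delta|\mathcal E|$ is therefore at most $e^{C'k-\lambda\delta|\mathcal E|}$. This is $o(1)$ for a large constant $\lambda$. Together with (30), it shows that $e(s)\le e^*+O(\delta)|\mathcal E|$ with probability $1-o(1)$, where the implied constant depends only on $a$.

The signs of $s$ are among the bits in the theorem. The assumed algorithm would thus produce, with probability at least $3/4-o(1)$, a cut within a factor $1-O(\delta)$ of the maximum. For a sufficiently small fixed $\delta$, this implies NP = RP. ∎

## VII. DISCUSSION

G-convexity alone does not make Bayesian covariance estimation tractable. The posterior of three Kronecker factors has a strictly g-convex negative logarithm over both fields. With bounded data, polynomially many Gibbs sweeps sample it in the complex case, whereas the real case is NP-hard. The complex models are tractable because they are plurisubharmonic, and this property survives integration.

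Theorem 6 is a worst case statement and says nothing about typical real data. Its proof needs products of three variables, so it does not cover the real Kronecker model with two factors, and we have not settled the corresponding real hybrid model either. It also remains open whether another sampler can reduce the dependence on the norm of complex data from polynomial to polylogarithmic. By Theorem 3, the Gibbs sampler cannot.

## APPENDIX

Here we prove the lower bound in Theorem 3. Put $N=N_1=N_2>3$ and $\gamma=T^{-2}$. Given $K_2$, we have $K_1\sim\mathcal{CW}(N,S^{-1})$ with $S=I+T^2\bar K_2$. The eigenvalues $\lambda_1\ge\lambda_2$ of $K_2$ have a density proportional to

$$\frac{(\lambda_1-\lambda_2)^2}{\lambda_1^2\lambda_2^2}\,\omega(\lambda_1)\,\omega(\lambda_2),\qquad\omega(\lambda)=\Big(\frac{\lambda}{\gamma+\lambda}\Big)^Ne^{-\lambda}.\tag{32}$$

The region $\lambda_1\in[1,2]$, $\lambda_2\in[\gamma,2\gamma]$ shows that (32) has total mass at least $c/\gamma$. Let $\varrho=(\gamma+\lambda_2)/(\gamma+\lambda_1)$ be the ratio of the eigenvalues of $S$. The integral of $\varrho$ against (32) is at most

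$$\int_0^\infty\frac{\omega(\lambda)}{\lambda}\,d\lambda\int_0^\infty\frac{(\gamma+\lambda)\,\omega(\lambda)}{\lambda^2}\,d\lambda\le\Big(\int_0^\infty\frac{e^{-\lambda}}{\gamma+\lambda}\,d\lambda\Big)^2\le C\log^2T.$$

Hence $\mathbb E\varrho\le CT^{-2}\log^2T$.

Let $\Pi=K_1/\mathrm{Tr}\,K_1$, and let $u$ be a unit eigenvector for the smaller eigenvalue of $S$. Working in the eigenbasis of $S$, we find

$$\|\Pi-uu^*\|_F^2\le2(1-u^*\Pi u)\le2\varrho\,\frac{W_2}{W_1},$$

where $W_1,W_2$ are independent $\Gamma(N)$ variables, independent of $K_2$. Since $uu^*$ is a function of $K_2$, the expected conditional variances of the real orthonormal coordinates of $\Pi$ sum to at most $CT^{-2}\log^2T$.

The same estimate shows that $\mathbb E\|\Pi\|_F^2\to1$, and unitary invariance gives $\mathbb E\,\Pi=I/2$. The variances of these coordinates therefore sum to $1/2-o(1)$. One of them, used as $f$ in (5), gives $\tau\ge cT^2/\log^2T$. ∎
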